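\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\qee}{\hfill$\lozenge$}

\title{The Price of Simultaneous Auctions\\ in Online Ad Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A publisher fills the ad slots of each arriving page from an ad exchange or from contracts with capacities $n_a$ and free disposal, and shows no contracted advertiser twice on a page.
If the payments of the exchange are known beforehand, an algorithm of Dvo\v{r}\'ak and Henzinger earns at least $R_\alpha+\sum_a c_aR_a$. Here $R_\alpha$ and $R_a$ are what the optimum earns from the exchange and from advertiser $a$, and $c_a=1-(1+1/n_a)^{-n_a}$.
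We ask what is lost if these payments are hidden and all auctions of a page run \emph{simultaneously}, so that every reserve price and every fallback advertiser is fixed before any outcome on the page is seen.
For auctions in which the reserve price only decides whether a sale happens, such as first price auctions, we give a randomized algorithm with expected revenue at least $0.755\,R_\alpha+\sum_a c_aR_a$, for all capacities.
So the competitive ratio is unchanged and tends to the optimal $1-1/e$ as the capacities grow, whereas deterministic algorithms cannot beat $1/2$.
Some loss on $R_\alpha$ is unavoidable. On pages of unbounded size, securing a small fraction $c$ of the optimum's contract revenue costs a $\Theta(c)$ fraction of $R_\alpha$ deterministically, $\Theta(c^2)$ with randomization, and $\Theta(c^3)$ if in addition the fallbacks may be chosen after the auctions.
\end{abstract}

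\section{Introduction}
A publisher who sells display ads both through contracts and at an ad exchange can combine the two channels in a simple way. Each impression is sent to the exchange with a reserve price, and if it is not sold, it goes to a contracted advertiser, its \emph{fallback}.
Dvo\v{r}\'ak and Henzinger~\cite{DH} showed that for pages with one slot this gives the same worst-case guarantee as knowing what the exchange will pay.
They left reserve prices for pages with several slots open, and they identified the obstacle. An advertiser may appear only once on a page, so the value of keeping one impression depends on which of the others are sold.

One could try to avoid this obstacle by holding the auctions of a page one after another. But the auctions take place while the user waits for the page. We therefore ask: \emph{what does it cost to hold all of them at the same time, with no decision about a slot depending on the other auctions of its page?}
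We show that the competitive ratio of~\cite{DH} and all its guarantees for the contracts can be kept. The guarantee for the exchange cannot, and we quantify how much of it has to be given up.

The formal setting is as follows.
We are given a set $A$ of contracted advertisers with integer capacities $n_a\ge1$, and an exchange $\alpha$. Finitely many \emph{pages}, which are disjoint sets of impressions, arrive one by one. Impression $i$ has a weight $w_{i,a}\ge0$ for each $a\in A\cup\{\alpha\}$.
An assignment $\A$ may give each $a\in A$ at most one impression per page. Its revenue $R_a(\A)$ from $a$ is the total weight of the $n_a$ heaviest impressions given to $a$ (\emph{free disposal}~\cite{FKMMP}), while $R_\alpha(\A)$ counts all impressions given to $\alpha$. We write $R_A(\A)=\sum_{a\in A}R_a(\A)$ and $R(\A)=R_\alpha(\A)+R_A(\A)$. When the argument is omitted we mean a fixed optimal offline assignment $\OPT$.

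When a page $S$ arrives, a \emph{simultaneous algorithm} learns the weights $w_{i,a}$ for $i\in S$ and $a\in A$, but not the $w_{i,\alpha}$. It then chooses, all at once, a reserve price in $[0,\infty]$ for every $i\in S$ and a matching of impressions to fallbacks in $A$.
If $w_{i,\alpha}$ is at least the reserve price, then $i$ is sold for $w_{i,\alpha}$. (This is property~$P$ of~\cite{DH}. It holds for first price auctions, and we assume it throughout.) Otherwise $i$ goes to its fallback, and is lost if it has none. An impression with reserve price $\infty$ is \emph{withheld}.
In the more permissive model with \emph{late fallbacks}, the reserve prices are still chosen at once, but the unsold impressions are matched after the auctions.
The instance is fixed before the algorithm tosses its coins, and the size of a page is not bounded. An algorithm \emph{secures $c$ at loss $\delta$} if on every instance its assignment satisfies
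\[
 \E[R(\A)]\ \ge\ (1-\delta)R_\alpha+c\,R_A .
\]
It is $c$-competitive if it secures $c$ at loss $1-c$.

With known $w_{i,\alpha}$, the multi-slot algorithm of~\cite{DH} earns at least $R_\alpha+\sum_a c_aR_a$, where $c_a=1-(1+1/n_a)^{-n_a}$. Our results for hidden $w_{i,\alpha}$ are these.

(1) For all capacities, a randomized simultaneous algorithm achieves
\[
 \E[R(\A)]\ \ge\ \frac{2}{1+\sqrt e}\,R_\alpha+\sum_{a\in A}c_aR_a,\qquad\text{where }\frac{2}{1+\sqrt e}>0.755 .
\]
It solves one linear program per page, and the only feedback it uses is which impressions were sold. It is $(\min_a c_a)$-competitive, like the algorithm of~\cite{DH}. This ratio tends to $1-1/e$ as all capacities grow, which is optimal for randomized algorithms even with one slot per page and no exchange~\cite{MSVV}.

(2) Randomization is necessary. A deterministic algorithm that secures $c$ has loss at least $c$, even with late fallbacks, so it is at best $1/2$-competitive. We attain this trade-off for every $c\in(0,1-1/e]$ in the limit of large capacities.

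(3) A randomized simultaneous algorithm that secures $c$ has loss at least $(1-\sqrt{1-c})^2$. In the limit of large capacities we come within a factor $1/(1-e^{-K})$ of this loss, where $K\ge1$ and $c=(1-e^{-K})/K$. If no capacity is smaller than the number of pages, we attain it exactly.

(4) With late fallbacks and randomization, loss $c^3/30$ is still necessary, and $O(c^3)$ suffices for $c\le1/5$.

Thus, for arbitrary capacities and $c\to0$, the least loss is $(1+o(1))c$ in setting~(2), $(1/4+o(1))c^2$ in setting~(3), and $\Theta(c^3)$ in setting~(4). We do not determine the best coefficient of $R_\alpha$ in~(1). It lies between $0.755$ and $0.846$.

\paragraph{Techniques}
As usual, we replace weights by scores that reflect the remaining capacities. Duality for the matching problem of a page splits a score into a share $z_i$ of the impression and a share $u_a$ of the advertiser. A reserve price protects $z_i$. The difficulty is $u_a$, since the exchange may buy the impression we chose for $a$ while $\OPT$ gives $a$ an impression that the exchange does not want.
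We use two new ingredients.
(i)~We change the scores of~\cite{FKMMP} so that, whenever $a$ receives an impression, we can pay at a discount for the unknown impression that $\OPT$ gives to $a$ \emph{on the same page}. This keeps the coefficients $c_a$ exactly.
(ii)~We spread each advertiser at random over several impressions and withhold each impression with a small probability. The probabilities and reserve prices come from a linear program, whose feasibility we prove by a market equilibrium argument.

\paragraph{Further Related Work}
Pages with several slots and known weights were treated by Devanur et al.~\cite{DHKMY}, and we follow them in analyzing free disposal one weight level at a time. The coefficient $(1-e^{-K})/K$ also occurs in the bicriteria matching algorithms of Korula et al.~\cite{KMZ}.
For unit capacities, single slots and known weights, randomization beats $c_a=1/2$~\cite{FHTZ,FH}, and we do not claim that $c_a$ is optimal for small capacities.
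The choice between contracts and an exchange is studied under distributional assumptions in~\cite{AENSTT,BFMM,GMPV}.
Deng et al.~\cite{DKMPVZ} obtain worst-case guarantees with two coefficients from posted prices in submodular procurement, but each of their prices may depend on all earlier answers.

A single page resembles the two-stage matching problem of Feng et al.~\cite{FNS} (see also~\cite{FN}), with the impressions as offline vertices and the exchange as second stage. The optimal ratio there is $3/4$, and Jin and Ma~\cite{JM} found the curve $\sqrt{1-R}+\sqrt{1-C}=1$ as the trade-off between robustness and consistency for that problem with advice. We meet the same constant and curve when capacities play no role. In the general case the two-stage uncertainty recurs on every page, on top of the uncertainty about future pages, and result~(1) says that it does not lower the ratio $1-1/e$.

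\paragraph{Structure of the paper}
Section~\ref{sec:scores} defines the scores and reduces the analysis to one page. Section~\ref{sec:det} treats deterministic algorithms, Section~\ref{sec:rand} contains the main algorithm, and Section~\ref{sec:late} treats late fallbacks. Each algorithm is followed by a lower bound on the loss in its model.

\section{A Scoring Rule for Multi-Slot Pages}\label{sec:scores}
Our algorithms have a real parameter $K\ge1$, and result~(1) is the case $K=1$. Let
\begin{gather*}
 \eta=\frac{K}{e^K-1},\qquad L=K+\eta,\qquad \gamma=\frac1L=\frac{1-e^{-K}}{K},\\
 c_a(K)=\frac{1-(1+K/n_a)^{-n_a}}{K}.
\end{gather*}
Then $c_a(1)=c_a$ and $c_a(K)\ge1/(K+1)$, and $c_a(K)\to\gamma$ as $n_a\to\infty$. As $K$ varies, $\gamma$ takes every value in $(0,1-1/e]$.
For integers $0\le m\le r$ put
\[
 f(m,r)=\frac1K\left(1-\Big(\frac{r}{r+K}\Big)^{m}\right),\qquad\text{with } f(0,r)=0 .
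\]

For every $a\in A$ and every \emph{level} $\theta>0$ we keep two counters $m_a(\theta)\le r_a(\theta)$, both initially $n_a$. The first is the capacity not yet filled with impressions of weight at least $\theta$. The second can be thought of as the number of impressions of $\OPT$ that we still have to guard against. When a page arrives, its impressions get the \emph{scores}
\begin{equation}\label{eq:score}
 b_{i,a}=B_a(w_{i,a}),\qquad\text{where } B_a(w)=\int_0^w f\big(m_a(\theta),r_a(\theta)\big)\,d\theta .
\end{equation}
Whenever an algorithm gives $i$ to $a$, it names a \emph{cover} $\tau\in[0,b_{i,a}]$. Let $\theta_0\in[0,w_{i,a}]$ be the least number with $B_a(\theta_0)=\tau$. At every level $\theta\le w_{i,a}$ with $m_a(\theta)>0$ we decrease $m_a(\theta)$ by one, and if moreover $\theta\le\theta_0$, we also decrease $r_a(\theta)$ by one. The counters are step functions of $\theta$ that gain at most two breakpoints per page.

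For the analysis, discard from $\OPT$ the impressions that are not paid for, so that each $a$ has at most $n_a$ of them. On a given page $S$ let $j(a)$ be the impression that $\OPT$ gives to $a$. If there is none, let $j(a)=\bot$, with $w_{\bot,a}=b_{\bot,a}=0$. Define
\begin{equation}\label{eq:gain}
 G_a(i,j,\tau)=K\,b_{i,a}-(1-\eta)\,\tau+\min\{\tau,b_{j,a}\}.
\end{equation}
The \emph{gain} $g_a(S)$ is $G_a(i,j(a),\tau)$ if $a$ receives $i\in S$ with cover $\tau$, and $0$ if $a$ receives nothing from $S$. So a cover costs $(1-\eta)\tau$ and returns up to $\tau$ of the score of $j(a)$.

\begin{theorem}\label{thm:scores}
For every assignment $\A$, every choice of covers and every $a\in A$,
\[
 R_a(\A)\ \ge\ c_a(K)\,R_a+\sum_S\big(g_a(S)-b_{j(a),a}\big).
\]
\end{theorem}

This reduces our task to a single page. Let $\Gamma(S)$ be the algorithm's revenue from the exchange on $S$ plus $\sum_a g_a(S)$, and let $J=S\cap\{j(a):a\in A\}$.

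\begin{corollary}\label{cor:page}
Let $\delta\in[0,1]$. Suppose that for every page $S$, conditioned on any history before $S$,
\begin{equation}\label{eq:page}
 \E[\Gamma(S)]\ \ge\ \sum_{a\in A}b_{j(a),a}+(1-\delta)\sum_{i\in S\setminus J}w_{i,\alpha}.
\end{equation}
Then $\E[R(\A)]\ge(1-\delta)R_\alpha+\sum_a c_a(K)R_a$. Moreover, \eqref{eq:page} holds if there are numbers $z_i$ for $i\in S$ such that, with $z_\bot=0$,
\begin{equation}\label{eq:dual}
 \E[\Gamma(S)]\ \ge\ \sum_{a\in A}\big(b_{j(a),a}-z_{j(a)}\big)+\sum_{i\in S}\max\{z_i,(1-\delta)w_{i,\alpha}\}.
\end{equation}
\end{corollary}
\begin{proof}
For the first claim, sum Theorem~\ref{thm:scores} over $a$, add $R_\alpha(\A)$ to both sides and take expectations. For the second, bound the maximum from below by its first entry if $i\in J$ and by its second entry otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scores}}
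We track the potential $\Phi(m,r)=r f(m,r)$ at each level, and first examine one update of the counters.

\begin{lemma}\label{lem:step}
For integers $1\le m\le r$ we have
\begin{enumerate}
 \item[(a)] $f(m-1,r)\le f(m,r)$ and $f(m-1,r-1)\le f(m,r)$;
 \item[(b)] $1=Kf(m,r)+\Phi(m,r)-\Phi(m-1,r)$;
 \item[(c)] $1\ge(K-1+\eta)f(m,r)+\Phi(m,r)-\Phi(m-1,r-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Only the second inequality for $m\ge2$ needs an argument. The AM--GM inequality, applied to one copy of $1$ and $m-1$ copies of $1+K/(r-1)$, gives
\[
 \Big(1+\frac K{r-1}\Big)^{m-1}\le\Big(1+\frac{K(m-1)}{m(r-1)}\Big)^m\le\Big(1+\frac Kr\Big)^m,
\]
where the last step uses $m\le r$.

(b) With $\rho=r/(r+K)$, the drop in potential is $\frac rK\rho^{m-1}(1-\rho)=\rho^m=1-Kf(m,r)$.

(c) Let $\sigma=(r-1)/(r+K-1)$. Then $K\Phi(m-1,r-1)=r-1-(r+K-1)\sigma^m$. Hence $K$ times the right side of (c) equals
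\[
 K+\eta(1-\rho^m)-(r+K-1)(\rho^m-\sigma^m).
\]
We have $\sigma/\rho=1-\varepsilon$ with $\varepsilon=\frac{K}{r(r+K-1)}\in(0,1]$. After division by $\rho^m$, the claim becomes
\begin{equation}\label{eq:step}
 (r+K-1)\big(1-(1-\varepsilon)^m\big)\ \ge\ \eta\big((1+K/r)^m-1\big).
\end{equation}
The left side is concave in $m$, the right side is convex in $m$, and both vanish at $m=0$. It therefore suffices to treat $m=r$. Let $\lambda=1-\frac{K}{2(r+K)}$. From $(1-\varepsilon)^r\le1-r\varepsilon+\binom r2\varepsilon^2$ and $(r-1)\varepsilon\le\frac K{r+K}$, the left side of~\eqref{eq:step} is at least $K(1-(r-1)\varepsilon/2)\ge K\lambda$.
On the other hand, convexity of $1/s$ gives
\[
 r\ln\Big(1+\frac Kr\Big)=r\int_r^{r+K}\frac{ds}{s}\le\frac{rK}2\Big(\frac1r+\frac1{r+K}\Big)=K\lambda .
\]
So the right side of~\eqref{eq:step} is at most $\eta(e^{K\lambda}-1)\le\eta\lambda(e^K-1)=K\lambda$.
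\end{proof}

Now fix $a$ and a level $\theta$, and write $n=n_a$ and $c=c_a(K)=f(n,n)$. We use the following notation.
\begin{itemize}
 \item $W$ is the set of pages on which $m_a(\theta)$ decreases, and $Q\subseteq W$ is the set of pages on which $r_a(\theta)$ decreases.
 \item $O$ is the set of pages with $w_{j(a),a}\ge\theta$. Note that $|O|\le n$.
 \item $f_S$ is the value of $f(m_a(\theta),r_a(\theta))$ when $S$ arrives, and $f^*$ is its final value.
\end{itemize}
The potential starts at $nc$ and ends at $(n-|Q|)f^*$. Summing Lemma~\ref{lem:step}(b) over $W\setminus Q$ and Lemma~\ref{lem:step}(c) over $Q$ yields
\[
 |W|\ \ge\ K\sum_{S\in W}f_S-(1-\eta)\sum_{S\in Q}f_S+nc-(n-|Q|)f^* .
\]
By Lemma~\ref{lem:step}(a) we have $0\le f^*\le f_S\le c$ for all $S$, and so
\begin{align*}
 nc-(n-|Q|)f^*&=c|O|+(n-|O|)(c-f^*)-(|O|-|Q|)f^*\\
 &\ge c|O|-\sum_{S\in O\setminus Q}f_S .
\end{align*}
Together these give
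\begin{equation}\label{eq:level}
 |W|\ \ge\ c|O|+K\sum_{S\in W}f_S-(1-\eta)\sum_{S\in Q}f_S+\sum_{S\in O\cap Q}f_S-\sum_{S\in O}f_S .
\end{equation}
We integrate~\eqref{eq:level} over $\theta>0$. The integrals of $|W|$ and $|O|$ are $R_a(\A)$ and $R_a$. Every page contributes $b_{j(a),a}$ to the last sum. A page on which $a$ receives nothing contributes nothing to the other three sums. If $a$ receives $i$ with cover $\tau$, then, since $f_S=0$ at levels with $m_a(\theta)=0$, the page contributes to them
\[
 B_a(w_{i,a})=b_{i,a},\quad B_a(\theta_0)=\tau,\quad B_a(\min\{\theta_0,w_{j(a),a}\})=\min\{\tau,b_{j(a),a}\},
\]
respectively. In view of~\eqref{eq:gain}, Theorem~\ref{thm:scores} follows.

\section{A Deterministic Algorithm}\label{sec:det}
The obvious combination of the algorithms in~\cite{DH} is not even $1/2$-competitive.

\begin{example}
Take one advertiser $a$ and one page with two impressions, each of weight $1$ for $a$. Make $a$ the fallback of the first impression and give it the single-slot reserve price of~\cite{DH}, which here is $c_a$. If $w_{1,\alpha}=c_a$ and $w_{2,\alpha}=0$, we earn $c_a$ and the optimum earns $1+c_a$. The ratio is below $0.39$.\qee
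\end{example}

Better reserve prices come from the dual of the page's matching problem. For an integer $M\ge1$, an \emph{$M$-matching} of a page gives each impression to at most one advertiser and each advertiser at most $M$ impressions. By LP duality and the integrality of the bipartite matching polytope, an $M$-matching of maximum total score has \emph{shares} $z_i,u_a\ge0$ with the following properties:
\begin{itemize}
 \item $z_i+u_a\ge b_{i,a}$ for all $i,a$, with equality if $i$ is matched to $a$;
 \item $z_i=0$ if $i$ is unmatched, and $u_a=0$ if $a$ has fewer than $M$ impressions.
\end{itemize}
Algorithm~\ref{alg:det} uses $M=1$ and weights the two shares differently.

\begin{algorithm}[ht]
 \caption{}\label{alg:det}
 \smallskip
 When page $S$ arrives:
 \begin{enumerate}
  \item Compute the scores~\eqref{eq:score}, a matching of maximum score, and its shares.
  \item If $i$ is matched to $a$, give it fallback $a$ and reserve price $Kz_i+Lu_a$. Give unmatched impressions reserve price $0$.
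  \item Assign each unsold impression to its fallback $a$ with cover $u_a$.
 \end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:det}
For every $K\ge1$, the assignment $\A$ of Algorithm~\ref{alg:det} satisfies
$R(\A)\ge(1-\gamma)R_\alpha+\sum_{a\in A}c_a(K)R_a$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:det}}
We verify~\eqref{eq:dual} with $\delta=\gamma$. Let $d_a=\min\{u_a,b_{j(a),a}\}$, so that $d_a\ge b_{j(a),a}-z_{j(a)}$.

Consider a matched pair $(i,a)$ with reserve price $v=Kz_i+Lu_a=Kb_{i,a}+\eta u_a$, and let $v'=\max\{v,w_{i,\alpha}\}$. If $i$ is unsold, the pair contributes $G_a(i,j(a),u_a)=v-u_a+d_a$ to $\Gamma(S)$. If $i$ is sold, it contributes $w_{i,\alpha}\ge w_{i,\alpha}-u_a+d_a$. In both cases the contribution is at least $v'-u_a+d_a$.
Since $K,L\ge1$ we have $v'-u_a\ge z_i$. Since $u_a\le v/L\le\gamma v'$ we also have $v'-u_a\ge(1-\gamma)w_{i,\alpha}$. Thus the pair contributes at least
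\[
 d_a+\max\{z_i,(1-\gamma)w_{i,\alpha}\}.
\]
An unmatched impression has $z_i=0$ and contributes $w_{i,\alpha}$, and an unmatched advertiser has $d_a=0$. Summing gives~\eqref{eq:dual}, and Corollary~\ref{cor:page} proves the theorem.

\subsection{A Lower Bound on the Loss}
As $c_a(K)\to\gamma$, the next proposition shows that Theorem~\ref{thm:det} is tight for large capacities. All our lower bounds use a single page, so they hold whatever the capacities are.

\begin{proposition}\label{prop:det}
If a deterministic algorithm secures $c\in(0,1)$ at loss $\delta$, even with late fallbacks, then $\delta\ge c$. In particular, its competitive ratio is at most $1/2$.
\end{proposition}
\begin{proof}
We may assume $\delta<1$. Take one advertiser and a page of $k\ge2$ impressions, all of weight $1$ for this advertiser. Let $p_1\le\dots\le p_k$ be the reserve prices. They are finite, as otherwise a single huge $w_{k,\alpha}$ violates the guarantee. Put $T=p_2+\dots+p_k$.

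First let $w_{i,\alpha}=(1-\varepsilon)p_i$ for all $i$, with $\varepsilon\to0$. The exchange pays the algorithm nothing, so it earns at most $1$, while $R_\alpha\ge(1-\varepsilon)T$. Hence $T\le1/(1-\delta)$, and $p_1\le T/(k-1)<1$ for large $k$. So $\OPT$ gives a cheapest impression to the advertiser, and the guarantee yields $1\ge(1-\delta)T+c$.

Next let $w_{i,\alpha}=p_i$ for all $i$. Everything is sold, so $T+p_1\ge(1-\delta)T+c$. Combining the two inequalities,
\[
 c\le\Big(\delta+\frac1{k-1}\Big)T\le\Big(\delta+\frac1{k-1}\Big)\frac{1-c}{1-\delta}.
\]
For $k\to\infty$ we get $c(1-\delta)\le\delta(1-c)$, that is, $c\le\delta$.
\end{proof}

\section{A Randomized Algorithm That Withholds Impressions}\label{sec:rand}
We now reduce the loss from $\gamma$ to
\begin{equation}\label{eq:delta}
 \delta=\frac{(\sqrt L-\sqrt{L-1})^2}{K}=\frac1{K(\sqrt L+\sqrt{L-1})^2}<1 .
\end{equation}
The idea is to withhold each impression with probability at most $\delta$ and otherwise to offer it at a price $z_i/(1-\delta)$. If the exchange would meet this price, the impression earns its term of~\eqref{eq:dual} by itself. If not, its possible fallbacks gain, and they jointly pay $z_i$.

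A \emph{plan} for a page $S$ consists of numbers $h_{i,a},x_{i,a},y_{i,a}\ge0$ and $\tau_{i,a},\tau'_{i,a}\in[0,b_{i,a}]$ for $i\in S$ and $a\in A$. Here $h_{i,a}$ is the probability that $i$ is withheld for $a$, with cover $\tau_{i,a}$, and $x_{i,a}$ is the probability that $i$ is offered with fallback $a$ and cover $\tau'_{i,a}$. The number $y_{i,a}$ is the part of $z_i:=\sum_a y_{i,a}$ that is paid by $a$. We require
\begin{equation}\label{eq:prob}
 \sum_{a}(h_{i,a}+x_{i,a})\le1\ \ \forall i,\qquad
 \sum_{i}(h_{i,a}+x_{i,a})\le1\ \ \forall a,\qquad
 \sum_a h_{i,a}\le\delta\ \ \forall i,
\end{equation}
and, for all $a\in A$ and $j\in S\cup\{\bot\}$, with $z_\bot=0$,
\begin{equation}\label{eq:plan}
 \sum_{i\in S}\Big(h_{i,a}G_a(i,j,\tau_{i,a})+\min\big\{0,\ x_{i,a}G_a(i,j,\tau'_{i,a})-y_{i,a}\big\}\Big)\ \ge\ b_{j,a}-z_j .
\end{equation}
These conditions involve only the scores, so the algorithm knows them.

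Finding a plan is a linear program. Indeed, in terms of $s=h_{i,a}\tau_{i,a}\in[0,b_{i,a}h_{i,a}]$ we have
\[
 h_{i,a}G_a(i,j,\tau_{i,a})=Kb_{i,a}h_{i,a}-(1-\eta)s+\min\{s,b_{j,a}h_{i,a}\},
\]
and likewise for $x_{i,a}\tau'_{i,a}$. Replacing each minimum by a variable bounded above by both entries leaves $O(|S|^2|A|)$ linear constraints. We prove below that they are always feasible. By~\eqref{eq:prob}, $h+x$ is a fractional bipartite matching and hence a convex combination of matchings, so Algorithm~\ref{alg:rand} is well defined.

\begin{algorithm}[ht]
 \caption{}\label{alg:rand}
 \smallskip
 When page $S$ arrives:
 \begin{enumerate}
  \item Compute the scores~\eqref{eq:score} and a plan.
  \item Draw a matching of fallbacks that contains each pair $(i,a)$ with probability $h_{i,a}+x_{i,a}$.
  \item If $i$ has fallback $a$, withhold it with probability $h_{i,a}/(h_{i,a}+x_{i,a})$, and otherwise give it reserve price $z_i/(1-\delta)$. Give unmatched impressions reserve price $0$.
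  \item Assign each unsold impression $i$ to its fallback $a$, with cover $\tau_{i,a}$ if it was withheld and cover $\tau'_{i,a}$ otherwise.
 \end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rand}
For every $K\ge1$ and all capacities, the assignment $\A$ of Algorithm~\ref{alg:rand} satisfies
\[
 \E[R(\A)]\ \ge\ \left(1-\frac{(1-\sqrt{1-\gamma})^2}{1-e^{-K}}\right)R_\alpha+\sum_{a\in A}c_a(K)R_a .
\]
For $K=1$ the right side is $\frac2{1+\sqrt e}R_\alpha+\sum_{a\in A}c_aR_a$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:rand}}
The next two lemmas hold for arbitrary nonnegative scores and any $K\ge1$ and $\eta\in[0,1]$ with $L=K+\eta>1$, where $G_a$ and $\delta$ are given by~\eqref{eq:gain} and~\eqref{eq:delta}.

\begin{lemma}\label{lem:exists}
Every page has a plan.
\end{lemma}
\begin{proof}
We first find equilibrium prices in a market where an advertiser with a large surplus demands more than one unit of impressions. Then we read off a plan.

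\emph{The equilibrium.} Let $F=\{(i,a):b_{i,a}>0\}$ and let $Z$ exceed all scores. Consider the compact convex set $X$ of pairs $(z,t)$ with $z\in[0,Z]^S$, $t\in\mathbb R_{\ge0}^F$ and $\sum_i t_{i,a}\le1$ for all $a$. Outside $F$ we put $t_{i,a}=0$. On $X$ define the continuous functions
\begin{align*}
 u_a&=\max\Big\{0,\max_{i}(b_{i,a}-z_i)\Big\}, & v_{i,a}&=Kb_{i,a}+\eta u_a,\\
 M_{i,a}&=\max\Big\{1,\frac{u_a}{\delta v_{i,a}}\Big\}\quad\text{for }(i,a)\in F, & D_i&=\sum_{a:(i,a)\in F}M_{i,a}t_{i,a}.
\end{align*}
Map $(z,t)$ to the set of all $(z',t')\in X$ that maximize the linear function
\[
 \sum_i z'_i(D_i-1)+\sum_{(i,a)\in F}t'_{i,a}(b_{i,a}-z_i).
\]
This map has nonempty convex values and a closed graph, so by Kakutani's theorem~\cite{Kak} it has a fixed point $(z,t)$. Optimality of $t$ gives
\begin{equation}\label{eq:tight}
 t_{i,a}>0\ \Rightarrow\ b_{i,a}=z_i+u_a,\qquad\qquad u_a>0\ \Rightarrow\ \sum_i t_{i,a}=1 .
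\end{equation}
If $D_i>1$, then optimality of $z$ forces $z_i=Z$, so $t_{i,a}=0$ for all $a$, a contradiction. If $D_i<1$, it forces $z_i=0$. Hence $D_i\le1$ and $D_iz_i=z_i$ for all $i$.

\emph{The plan.} For pairs with $t_{i,a}=0$ set all variables to $0$. For the other pairs set
\[
 h_{i,a}=\frac{u_a}{v_{i,a}}\,t_{i,a},\quad x_{i,a}=t_{i,a}-h_{i,a},\quad y_{i,a}=M_{i,a}t_{i,a}z_i,\quad\tau_{i,a}=\tau'_{i,a}=u_a .
\]
By~\eqref{eq:tight} these pairs satisfy $u_a\le b_{i,a}\le v_{i,a}$, so all variables lie in their ranges. Also $\sum_a y_{i,a}=D_iz_i=z_i$, so the two meanings of $z_i$ agree. The conditions~\eqref{eq:prob} follow from $\sum_a t_{i,a}\le D_i\le1$, from $\sum_i t_{i,a}\le1$, and from $h_{i,a}\le\delta M_{i,a}t_{i,a}$.

To check~\eqref{eq:plan}, fix $a$ and $j$ and let $d=\min\{u_a,b_{j,a}\}$, so that $d\ge b_{j,a}-z_j$. Take any $i$ with $t_{i,a}>0$ and drop the indices. By~\eqref{eq:tight} we have $v=Kz+Lu$, and by~\eqref{eq:gain} we have $G_a(i,j,u)=v-u+d$. The summand of $i$ in~\eqref{eq:plan} is therefore
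\begin{equation}\label{eq:summand}
 t\cdot\min\Big\{\frac uv(v-u+d),\ \ v-u+d-Mz\Big\}.
\end{equation}
The first entry is at least $d$, because $u(v-u+d)-dv=(u-d)(v-u)\ge0$. For the second entry, the Cauchy--Schwarz inequality and~\eqref{eq:delta} give
\[
 v(v-u)=(Kz+Lu)\big((L-1)u+Kz\big)\ \ge\ Kzu\big(\sqrt{L-1}+\sqrt L\big)^2=\frac{zu}\delta .
\]
Since also $v-u\ge z$, we get $v-u\ge Mz$, and the second entry is at least $d$ as well. So~\eqref{eq:summand} is at least $td$, and the left side of~\eqref{eq:plan} is at least $d\sum_i t_{i,a}$. This equals $d$, by~\eqref{eq:tight} if $u_a>0$ and because $d=0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:plan}
For every plan and all values $w_{i,\alpha}$, Steps 2--4 of Algorithm~\ref{alg:rand} satisfy~\eqref{eq:dual}.
\end{lemma}
\begin{proof}
Let $C=\{i\in S:(1-\delta)w_{i,\alpha}<z_i\}$. This set does not depend on the coins used for $S$. An impression outside $C$ is sold unless it is withheld, so by~\eqref{eq:prob} the expected revenue from the exchange is at least $\sum_{i\notin C}(1-\delta)w_{i,\alpha}$.
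An impression in $C$ that has a fallback is never sold. Hence~\eqref{eq:plan} with $j=j(a)$ gives
\begin{align*}
 \E[g_a(S)]&=\sum_{i\in S}h_{i,a}G_a(i,j(a),\tau_{i,a})+\sum_{i\in C}x_{i,a}G_a(i,j(a),\tau'_{i,a})\\
 &\ge b_{j(a),a}-z_{j(a)}+\sum_{i\in C}y_{i,a}.
\end{align*}
Summing over $a$, we obtain
\[
 \E[\Gamma(S)]\ge\sum_a\big(b_{j(a),a}-z_{j(a)}\big)+\sum_{i\in C}z_i+\sum_{i\notin C}(1-\delta)w_{i,\alpha},
\]
which is~\eqref{eq:dual} by the definition of $C$.
\end{proof}

By the two lemmas and Corollary~\ref{cor:page}, $\E[R(\A)]\ge(1-\delta)R_\alpha+\sum_a c_a(K)R_a$. With $\gamma=1/L$ and $K/L=1-e^{-K}$, equation~\eqref{eq:delta} reads $\delta=(1-\sqrt{1-\gamma})^2/(1-e^{-K})$. For $K=1$ this is $(1-e^{-1/2})/(1+e^{-1/2})$, so $1-\delta=2/(1+\sqrt e)$. Theorem~\ref{thm:rand} is proved.

The discount on covers is what makes the case $K=1$ work. With $\eta=0$, formula~\eqref{eq:delta} would give $\delta=1$ there.

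\subsection{A Lower Bound on the Loss}
\begin{proposition}\label{prop:rand}
If a randomized simultaneous algorithm secures $c\in(0,1)$ at loss $\delta$, then $\delta\ge(1-\sqrt{1-c})^2$.
\end{proposition}
\begin{proof}
Take a page of $k$ impressions and $\ell<k$ advertisers, with $w_{i,a}=1$ for all $a\in A$. Let $w_{i,\alpha}=0$ on a uniformly random set of $\ell$ impressions and $w_{i,\alpha}=1$ elsewhere. Then $R_A=\ell$ and $R_\alpha=k-\ell$.
At most $\ell$ impressions have a fallback, and they are chosen independently of the random set. So the expected revenue is at most $k-\ell+\ell^2/k$. With $x=\ell/k$ the guarantee gives $1-x+x^2\ge(1-\delta)(1-x)+cx$, that is, $\delta\ge x(c-x)/(1-x)$. Now let $x\to1-\sqrt{1-c}$.
\end{proof}

For large capacities the loss in Theorem~\ref{thm:rand} is thus within a factor $1/(1-e^{-K})$ of the optimum. Letting $c\to1-1/e$ shows that $2/(1+\sqrt e)$ cannot be replaced by any constant above $2/\sqrt e-1/e<0.846$. Without binding capacities there is no gap.

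\begin{corollary}\label{cor:nocap}
On instances in which every $n_a$ is at least the number of pages, the least loss at which a randomized simultaneous algorithm secures $c\in(0,1)$ is exactly $(1-\sqrt{1-c})^2$. The optimal competitive ratio on these instances is $3/4$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:rand} without counters, using $b_{i,a}=c\,w_{i,a}$, $K=1/c$ and $\eta=0$. Then $G_a(i,j,\tau)\le w_{i,a}$ and every assigned impression is paid for. So the inequality of Theorem~\ref{thm:scores}, and with it Corollary~\ref{cor:page}, holds with $c$ in place of $c_a(K)$. Lemmas~\ref{lem:exists} and~\ref{lem:plan} apply with $\delta=(1-\sqrt{1-c})^2$, which matches Proposition~\ref{prop:rand}. Finally, this loss is at most $1-c$ if and only if $c\le3/4$.
\end{proof}

\section{An Algorithm with Late Fallbacks}\label{sec:late}
If the unsold impressions are matched after the auctions, one advertiser can serve as the potential fallback of many impressions. Algorithm~\ref{alg:late} uses this to lower the loss from quadratic to cubic. Fix an integer $N\ge2$, and let $K=2N$ and $\delta=N^{-3}$.

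\begin{algorithm}[ht]
 \caption{}\label{alg:late}
 \smallskip
 When page $S$ arrives:
 \begin{enumerate}
  \item Compute the scores~\eqref{eq:score}, an $N^2$-matching of maximum score, and its shares.
  \item For each $a\in A$, put the impressions matched to $a$ into distinct cells of an $N\times N$ grid, and choose one of the $N^2$ cells uniformly at random.
  \begin{enumerate}
   \item Give each impression $i$ in the row of this cell reserve price $z_i/(1-\delta)$.
   \item With probability $1/N$, withhold the impression in the cell instead, if there is one.
  \end{enumerate}
  Give all other impressions reserve price $0$.
  \item After the auctions, assign the unsold impressions by a matching of maximum score, with all covers $0$.
 \end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:late}
With late fallbacks, for every integer $N\ge2$ and all capacities, the assignment $\A$ of Algorithm~\ref{alg:late} satisfies
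$\E[R(\A)]\ge(1-N^{-3})R_\alpha+R_A/(2N+1)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:late}}
Since $c_a(K)\ge1/(2N+1)$, it suffices to verify~\eqref{eq:page}. Again let $C=\{i\in S:(1-\delta)w_{i,\alpha}<z_i\}$. An impression outside $C$ is sold with probability at least $1-\delta$. An impression in $C$ has $z_i>0$, so it lies in a grid and is unsold with probability exactly $1/N$. Its expected revenue from the exchange is $(1-1/N)w_{i,\alpha}\ge(1-\delta)w_{i,\alpha}-z_i/N$.
If $\nu$ denotes the score of the matching in Step~3, we thus have
\begin{equation}\label{eq:late}
 \E[\Gamma(S)]\ \ge\ (1-\delta)\sum_{i\in S}w_{i,\alpha}-\frac1N\sum_{i\in C}z_i+2N\,\E[\nu].
\end{equation}

We bound $\nu$ by two matchings of unsold impressions. The first gives $j(a)$ to $a$ whenever $j(a)$ is unsold. It shows that
\[
 N\,\E[\nu]\ \ge\sum_{a:\,j(a)\in C}b_{j(a),a}.
\]
The second gives each $a$ the impression $i$ in its chosen cell whenever $i$ is unsold. This pair has score $z_i+u_a$. We count $z_i$ if $i\in C$ and we count $u_a$ if $i$ is withheld; in either case $i$ is unsold. As the grid of $a$ is full whenever $u_a>0$, we get
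\[
 N\,\E[\nu]\ \ge\ \frac1N\sum_{i\in C}z_i+\sum_{a}u_a .
\]
Inserting the sum of the two bounds into~\eqref{eq:late} gives
\[
 \E[\Gamma(S)]\ \ge\ (1-\delta)\sum_{i\in S}w_{i,\alpha}+\sum_{a:\,j(a)\in C}b_{j(a),a}+\sum_a u_a .
\]
If $j(a)\in S\setminus C$, then $b_{j(a),a}\le u_a+z_{j(a)}\le u_a+(1-\delta)w_{j(a),\alpha}$. This yields~\eqref{eq:page} and proves the theorem.

\subsection{A Lower Bound on the Loss}
Theorem~\ref{thm:late} secures $c$ at loss $(8+o(1))c^3$ as $c\to0$. The exponent cannot be improved.

\begin{proposition}\label{prop:late}
If a randomized algorithm with late fallbacks secures $c\in(0,1)$ at loss $\delta\ge0$, then $\delta\ge c^3/30$.
\end{proposition}
\begin{proof}
Take one advertiser and a page of $k=\lceil9/c^2\rceil\le10/c^2$ impressions, all of weight $1$ for this advertiser. Let $s=c/3$, and let $kq$ be the expected number of reserve prices above $s$.

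If $w_{i,\alpha}=s$ for all $i$, the expected revenue is at most $1+ks(1-q)$, and it must be at least $(1-\delta)(k-1)s+c$. As $s\le c$, this implies $q\le\delta+1/(ks)$.

Now pick an impression $j$ whose reserve price exceeds $s$ with probability at most $q$. Let $w_{j,\alpha}=s$ and $w_{i,\alpha}=1$ for $i\ne j$. The expected revenue is at most $k-1+s+q$, and it must be at least $(1-\delta)(k-1)+c$. Hence
\[
 c\ \le\ s+q+\delta(k-1)\ \le\ s+\frac1{ks}+\delta k\ \le\ \frac{2c}3+\delta k,
\]
and so $\delta\ge c/(3k)\ge c^3/30$.
\end{proof}

In particular, once the reserve prices of a page are chosen together, the coefficient $1$ for the exchange is incompatible with any positive coefficient for the contracts that is independent of the page size. Two constants remain open: the best coefficient of $R_\alpha$ that is compatible with the coefficients $c_a$, and its counterpart for late fallbacks.

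\begin{thebibliography}{99}

\bibitem{AENSTT}
M.~Abolhassani, H.~Esfandiari, Y.~Nazari, B.~Sivan, Y.~Teng, C.~Thomas.
Online allocation and display ads optimization with surplus supply. arXiv:2107.06980, 2021.

\bibitem{BFMM}
S.~Balseiro, J.~Feldman, V.~Mirrokni, S.~Muthukrishnan.
Yield optimization of display advertising with ad exchange. \emph{Management Science} 60(12), 2014.

\bibitem{DKMPVZ}
Y.~Deng, A.~Karbasi, V.~Mirrokni, R.~Paes Leme, G.~Velegkas, S.~Zuo.
Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513, 2024.

\bibitem{DHKMY}
N.~Devanur, Z.~Huang, N.~Korula, V.~Mirrokni, Q.~Yan.
Whole-page optimization and submodular welfare maximization with online bidders. In \emph{EC}, 2013.

\bibitem{DH}
W.~Dvo\v{r}\'ak, M.~Henzinger.
Online ad assignment with an ad exchange. arXiv:1604.05603, 2016. Preliminary version in \emph{WAOA}, 2014.

\bibitem{FHTZ}
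M.~Fahrbach, Z.~Huang, R.~Tao, M.~Zadimoghaddam.
Edge-weighted online bipartite matching. In \emph{FOCS}, 2020.

\bibitem{FH}
A.~Farhadi, M.~Hajiaghayi.
A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.

\bibitem{FKMMP}
J.~Feldman, N.~Korula, V.~Mirrokni, S.~Muthukrishnan, M.~P\'al.
Online ad assignment with free disposal. In \emph{WINE}, 2009.

\bibitem{FN}
Y.~Feng, R.~Niazadeh.
Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581, 2022.

\bibitem{FNS}
Y.~Feng, R.~Niazadeh, A.~Saberi.
Two-stage stochastic matching with application to ride hailing. In \emph{SODA}, 2021.

\bibitem{GMPV}
A.~Ghosh, P.~McAfee, K.~Papineni, S.~Vassilvitskii.
Bidding for representative allocations for display advertising. In \emph{WINE}, 2009.

\bibitem{JM}
B.~Jin, W.~Ma.
Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model. arXiv:2206.11397, 2022.

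\bibitem{Kak}
S.~Kakutani.
A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal} 8(3), 1941.

\bibitem{KMZ}
N.~Korula, V.~Mirrokni, M.~Zadimoghaddam.
Bicriteria online matching: Maximizing weight and cardinality. In \emph{WINE}, 2013.

\bibitem{MSVV}
A.~Mehta, A.~Saberi, U.~Vazirani, V.~Vazirani.
AdWords and generalized online matching. \emph{Journal of the ACM} 54(5), 2007.

\end{thebibliography}

\end{document}
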